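\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp generalization bounds for deep learning\\ with low-discrepancy training sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study supervised learning with the $L^1$ loss on $[0,1]^d$, $d\ge2$. For low-discrepancy training sets, Mishra and Rusch bounded the generalization gap by $C(\delta)(\log N)^d/N+2\delta$. We construct a low-discrepancy sequence for which the gap is at most $\eps\er_T+C_dV(\log N)^{d-1/2}/(\eps N)$ for all $0<\eps\le1$, where $\er_T$ is the training error and $V$ is the Hardy--Krause variation of the residual. The order $(\log N)^{d-1/2}/N$ is optimal among all training sets, even at zero training error. For Sobol points, the worst-case error at zero training error is of order at least $N^{-1/2}$.
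\end{abstract}

\section{Introduction}
Many tasks in scientific computing require a map $\map:Y=[0,1]^d\to\R$, such as an observable of a parametric PDE, to be evaluated at a large number of inputs. When evaluations are expensive, one computes $\map$ on a \emph{training set} $\train=\{y_n\}_{1\le n\le N}$ and fits a neural network $\map^*$ to these values. One would like to control the \emph{generalization error} $\er_G$, but observes only the \emph{training error} $\er_T$, where
\begin{equation}\label{eq:errors}
\er_G=\int_Y|\map(y)-\map^*(y)|\,dy,\qquad
\er_T=\frac1N\sum_{n=1}^N|\map(y_n)-\map^*(y_n)|.
\end{equation}

Mishra and Rusch \cite[Lemma 3.5]{MR} analyzed this procedure when $\train$ is a low-discrepancy sequence, $\map$ has bounded Hardy--Krause variation and the activation function is $C^d$. For every tolerance $\delta>0$, they obtained
\begin{equation}\label{eq:MR}
\er_G\le\er_T+C(\delta)\frac{(\log N)^d}{N}+2\delta .
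\end{equation}
This suggests that a well trained network has an error of order nearly $1/N$. Two obstacles stand in the way of that conclusion.
\begin{itemize}
\item The tolerance comes from smoothing the absolute value, and $C(\delta)$ blows up as $\delta\to0$. Without control of this growth, \eqref{eq:MR} gives no rate, since any gap that tends to zero satisfies it.
\item The constant also depends on $\map$ and on the trained network, which changes with $N$.
\end{itemize}
Later work obtained faster rates for the squared loss, under holomorphy or bounds on higher derivatives \cite{LMRS,KKNS}. It does not cover the setting of \eqref{eq:MR}.

The case $\er_T=0$ is a problem of sampling recovery. For the mixed Sobolev classes $W^1_p$ in $L^p$ with $1<p<\infty$, the optimal order of linear recovery is now known to be $(\log N)^{d-1}/N$ \cite{DKU,KNU,Dung}. Hardy--Krause variation corresponds to the endpoint $p=1$, which these results exclude. There, sparse grids give $(\log N)^{2d-2}/N$; see \cite{DTU} for this method.

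Our goal is to find the sharp form of \eqref{eq:MR}. Throughout, $d\ge2$ and
\[
r_N:=\frac{(\log N)^{d-1/2}}{N},\qquad V:=V_{HK}(\map-\map^*).
\]
We prove the following.
\begin{itemize}
\item There is one infinite low-discrepancy sequence such that, for all $N\ge2$, all maps and networks with $V<\infty$, and all $0<\eps\le1$,
\begin{equation}\label{eq:intro}
|\er_G-\er_T|\le\eps\,\er_T+\frac{C_d}{\eps}\,V r_N
\end{equation}
(Theorem \ref{thm:main}). The additive tolerance is gone, the logarithmic exponent is smaller, and the constant depends only on $d$.
\item No training set allows a remainder of smaller order than $Vr_N$, even when $\er_T=0$ (Theorem \ref{thm:lower}). This also determines the optimal order of $L^1$ recovery under a bound on the Hardy--Krause variation. The power of $\eps$ in \eqref{eq:intro} is optimal as well (Proposition \ref{prop:eps}).
\item Low discrepancy alone does not imply \eqref{eq:intro}. Sobol points allow $\er_T=0$ together with $\er_G\ge V/(9\sqrt N)$ (Proposition \ref{prop:sobol}).
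\end{itemize}

Bounds of the shape \eqref{eq:intro} are known as optimistic rates in learning theory \cite{SST}, and as sensitive or relative approximations in computational geometry \cite{BCM,HS}. Our sequence is built by repeated halving, which goes back to Beck \cite{Beck}. We use subgaussian signs, following Bansal and Jiang \cite{BJ}, and treat one coordinate by prefix sums, following Nikolov \cite{Nik}.

The main new ingredient is a localized Gaussian estimate, Lemma \ref{lem:width}. Its proof replaces a random field by a bounded function with the same linear part. This device is in the spirit of Hal\'asz \cite{Hal}. A related linearization appears in \cite{Wen}, and overlaps of hyperbolic neighborhoods are estimated in \cite{Lei}, in both cases to prove lower bounds. Our own lower bound combines Lemma \ref{lem:width} with the small ball theorem for the Brownian sheet, recently completed in \cite{BNU}.

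Section \ref{sec:2} describes the training sequence and the algorithm. Section \ref{sec:3} proves the upper bound, and section \ref{sec:4} the lower bounds.

\section{The deep learning algorithm}\label{sec:2}
\subsection{Problem setup}
We write $a\lesssim b$ for $a\le Cb$. All constants $c,C>0$ depend only on $d$. Inequalities between vectors are coordinatewise. A \emph{box} is a closed, possibly degenerate, axis-parallel box. Norms of functions are taken over $Y$. The star discrepancy of $y_1,\dots,y_N$ is
\[
D_N^*=\sup_{z\in Y}\Big|\frac1N\#\{n\le N:y_n\le z\}-\operatorname{vol}[0,z]\Big|.
\]
A sequence has \emph{low discrepancy} if $D_N^*\lesssim(\log N)^d/N$ for all $N\ge2$.

\subsection{Training set}\label{sec:train}
For a random variable $\xi$, let $\|\xi\|_{\psi_2}=\inf\{s>0:\E\exp(\xi^2/s^2)\le2\}$. We use the following theorem of Kulkarni, Reis and Rothvoss \cite[Theorem 1]{KRR}. For any vectors $v_1,\dots,v_T$ of Euclidean norm at most one, there are random signs $\xi_1,\dots,\xi_T$ such that
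\begin{equation}\label{eq:KRR}
\Big\|\sum_{i\le k}\xi_i\langle v_i,w\rangle\Big\|_{\psi_2}\le10|w|
\qquad\text{for all $k\le T$ and all $w$.}
\end{equation}
Multiplying all signs by one independent fair sign makes their joint law symmetric.

\begin{lemma}\label{lem:halve}
Let $X\subset Y$ have $2^j$ points, $j\ge1$. There is a random $\chi\in\{-1,1\}^X$ with a symmetric law such that $\sum_x\chi_x=0$ and, for all $w\in\R^X$ and $z\in Y$,
\begin{equation}\label{eq:halve}
\Big\|\sum_{x\in X}\chi_xw_x\Big\|_{\psi_2}\lesssim|w|,\qquad
\Big\|\sum_{x\in X,\ x\le z}\chi_x\Big\|_{\psi_2}\lesssim j^{d-1}.
\end{equation}
\end{lemma}
\begin{proof}
Rank the points in each of the first $d-1$ coordinates, breaking ties arbitrarily. Let $\mathcal D$ be the family of products of $d-1$ dyadic intervals of ranks, and let $a_x\in\{0,1\}^{\mathcal D}$ record the members containing $x$. Then $|a_x|^2=L:=(j+1)^{d-1}$. An initial segment of ranks is a disjoint union of at most $j+1$ dyadic intervals. Hence for each $z$ there is $b_z\in\{0,1\}^{\mathcal D}$ with $|b_z|^2\le L$ such that $\langle a_x,b_z\rangle$ is the indicator that $x\le z$ in the first $d-1$ coordinates.

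List the points as $x^1,x^2,\dots$ by increasing last coordinate. With $e_i$ the standard basis vectors, apply \eqref{eq:KRR} to
\[
v_i=\tfrac12\big(e_i,\ L^{-1/2}(a_{x^{2i-1}}-a_{x^{2i}})\big),\qquad 1\le i\le2^{j-1},
\]
which satisfy $|v_i|^2\le3/4$. Give $x^{2i-1}$ the sign $\xi_i$ and $x^{2i}$ the sign $-\xi_i$. Testing the first component of the full sum gives the first bound. The second sum in \eqref{eq:halve} differs by at most one from $2\sqrt L\sum_{i\le k}\xi_i\langle v_i,(0,b_z)\rangle$, for some $k$ determined by $z$. Its $\psi_2$ norm is therefore $\lesssim L$.
\end{proof}

Fix an integer $\ell\ge1$, put $M=2^\ell$, and start from the grid
\[
G_M=\{1/M,2/M,\dots,1\}^d .
\]
Split it into halves according to the signs of Lemma \ref{lem:halve}. Split each half in the same way, with fresh randomness, until single points remain. The sets that occur are the \emph{nodes} of a binary tree. Order the leaves so that the positive half of each node precedes its negative half. The first $M$ leaves form a random \emph{block of order $\ell$}. We call a realization \emph{admissible} if it satisfies the conclusions of Lemma \ref{lem:block} below, which shows that such realizations exist.

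\subsection{Neural network and training}
A feedforward network has the form $C_J\circ\sigma\circ\cdots\circ\sigma\circ C_1$, with affine maps $C_j$ and a componentwise activation function $\sigma$. Our analysis does not depend on the architecture or on the optimizer.

\begin{algorithm}\label{alg:DL}\leavevmode
\begin{description}
\item[Inputs:] The map $\map$ and the number of samples $N$.
\item[Goal:] A network $\map^*$ that approximates $\map$.
\item[Step 1:] Concatenate admissible blocks of orders $\ell=1,2,4,8,\dots$ into a sequence $\{y_n\}_{n\ge1}$, chosen independently of $\map$ and $N$.
\item[Step 2:] Evaluate $\map$ at $y_1,\dots,y_N$.
\item[Step 3:] Obtain $\map^*$ by approximately minimizing the training error, possibly with a regularization term.
\end{description}
\end{algorithm}

\section{Analysis of algorithm \ref{alg:DL}}\label{sec:3}
\subsection{Functions of bounded variation}
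The Vitali variation of a function is the supremum, over product grids, of the sum of the absolute values of its mixed differences over the grid cells. The Hardy--Krause variation $V_{HK}(f)$ is the sum of the Vitali variations of $f$ on all faces of $Y$ of positive dimension that contain $\one=(1,\dots,1)$. It is a seminorm, finite on $C^d(Y)$, so $V<\infty$ under the hypotheses of \eqref{eq:MR}. A function of bounded variation is a difference of two coordinatewise monotone functions \cite{AD}, and hence is Riemann integrable.

We work with the following classes of finite sums:
\[
\K=\Big\{\sum_zc_z1_{[0,z]}:\ z\in Y,\ \sum_z|c_z|\le1\Big\},\qquad
\K_\rho=\{f\in\K:\|f\|_1\le\rho\}.
\]

\begin{lemma}\label{lem:rep}
Every $f$ satisfies $|f-f(\one)|\le V_{HK}(f)$. If $|f(\one)|+V_{HK}(f)\le1$ and $\train\subset Y$ is finite, then $f$ is an $L^1$ limit of functions in $\K$ that agree with $f$ on $\train$.
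\end{lemma}
\begin{proof}
Take a product grid containing $\train$, $0$ and $\one$, and let $\lceil y\rceil$ be the least grid point above $y$. Summation by parts in each coordinate gives $f(\lceil y\rceil)=\sum_zc_z1_{[0,z]}(y)$, where $z$ runs over the grid. Here $c_{\one}=f(\one)$. For $z\neq\one$, the coefficient $c_z$ is, up to sign, the forward mixed difference of $f$ at $z$ in the coordinates with $z_l<1$. Thus $\sum_{z\ne\one}|c_z|\le V_{HK}(f)$. Any point can be included in the grid, which gives the first claim. Refining the grid gives the second, by Riemann integrability.
\end{proof}

\subsection{A localized Gaussian estimate}\label{sec:gauss}
In this subsection, $\ell\ge1$ and $1\le\lambda\le2^\ell$ are real numbers, and $x_1,\dots,x_n\in Y$ with $1\le n\le2^{d\ell}$. We assume that
\begin{equation}\label{eq:Q}
\text{every box of volume at most $1/\lambda$ contains at most $Q$ of the $x_i$.}
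\end{equation}
In particular $Q\ge1$. Put $\pi(u)=u_1\cdots u_d$ and
\[
H=\{u\in[0,\infty)^d:\lambda\pi(u)\le1\}.
\]

\begin{lemma}\label{lem:count}
For $x\in Y$, $a\in(0,\infty)^d$ and $s\ge1$,
\[
\#\{i:x-x_i\in[0,a],\ \lambda\pi(x-x_i)\le s\}\lesssim sQ\big(1+\log_+(\lambda\pi(a))\big)^{d-1}.
\]
For $a=\one$, the right-hand side is $\lesssim sQ\ell^{d-1}$.
\end{lemma}
\begin{proof}
Rescale $[0,a]$ to $Y$. The constraint becomes $\pi(u)\le\beta:=s/(\lambda\pi(a))$. Let $k=\max\{0,\lfloor\log_2(1/\beta)\rfloor-d\}$. Rounding the coordinates of such a $u$ up to powers of two shows that it lies in a box $\prod_l[0,2^{-q_l}]$, with integers $q_l\ge0$ of sum $k$. There are at most $(k+1)^{d-1}$ such boxes. In the original scale each has volume at most $2^{d+1}s/\lambda$, so it can be cut into $O(s)$ boxes to which \eqref{eq:Q} applies.
\end{proof}

The next lemma says that forward and backward translates of $H$ overlap little.

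\begin{lemma}\label{lem:overlap}
Fix $z\in Y$, and let $I_i=(x_i+H)\cap(z-H)$ and $A_{ij}=\lambda\operatorname{vol}(I_i\cap I_j)$. The operator and Hilbert--Schmidt norms of $A$ satisfy
\[
\|A\|_{\rm op}\lesssim Q,\qquad\|A\|_{\rm HS}\lesssim\ell^{(d-1)/2}Q.
\]
\end{lemma}
\begin{proof}
For $x\le z$ let $s(x)=\lambda\pi(z-x)$. Since $I_i\subset[x_i,z]$, we may discard all indices except those with $x_i\le z$ and $s_i:=s(x_i)>0$.

We first show that
\begin{equation}\label{eq:int}
\lambda\int_{I_i}s(x)^{-1/4}\,dx\lesssim(1+s_i)^{-3/4}.
\end{equation}
After rescaling $[x_i,z]$ to $Y$, the left-hand side equals
\[
s_i^{3/4}\int_Y1_{\{s_i\pi(u)\le1\}}\,1_{\{s_i\pi(\one-u)\le1\}}\,\pi(\one-u)^{-1/4}\,du .
\]
This is $O(1)$ if $s_i\le1$. Otherwise, bound the two indicators by $(s_i\pi(u))^{-7/8}$ and $(s_i\pi(\one-u))^{-5/8}$. The result is $s_i^{-3/4}\big(\int_0^1(t(1-t))^{-7/8}dt\big)^d$, which proves \eqref{eq:int}.

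Next, for $x\in Y$ with $x\le z$ and $0<s(x)\le1$, we claim that
\begin{equation}\label{eq:sum}
\sum_{j:\ x-x_j\in H}s_j^{-1/4}\lesssim Q\,s(x)^{-1/4}.
\end{equation}
Put $a=z-x$. Given $u=x-x_j\in H$, let $k_l\ge0$ be the least integer with $u_l\le2^{k_l}a_l$, and let $|k|=\sum_lk_l$. Then $a_l+u_l\ge2^{k_l-1}a_l$, so $s_j\ge2^{|k|-d}s(x)$. By Lemma \ref{lem:count} and $s(x)\le1$, at most $CQ(1+|k|)^{d-1}$ indices share a given $k$. Since $\sum_k2^{-|k|/4}(1+|k|)^{d-1}<\infty$, the claim follows.

Integrating \eqref{eq:sum} over $I_i$ and using \eqref{eq:int}, we get
\begin{equation}\label{eq:schur}
\sum_jA_{ij}s_j^{-1/4}\lesssim Q(1+s_i)^{-3/4}\le Qs_i^{-1/4}.
\end{equation}
Schur's test gives $\|A\|_{\rm op}\lesssim Q$. As $s(x)\le1$ on $I_i$, \eqref{eq:int} also gives $A_{ii}\lesssim(1+s_i)^{-3/4}$. Hence
\[
A_{ij}\le\min\{A_{ii},A_{jj}\}\le A_{ii}^{2/3}A_{jj}^{1/3}\lesssim(1+s_i)^{-1/2}s_j^{-1/4}.
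\]
By \eqref{eq:schur}, and Lemma \ref{lem:count} with $x=z$, $a=\one$ and $s=2^k$,
\[
\sum_{i,j}A_{ij}^2\lesssim Q\sum_i(1+s_i)^{-5/4}
\lesssim Q\sum_{k\ge0}2^{-5k/4}\,2^kQ\ell^{d-1}\lesssim\ell^{d-1}Q^2.\qedhere
\]
\end{proof}

Let $g$ be a standard Gaussian vector in $\R^n$. We need a known second-order concentration bound; compare \cite{AW}.

\begin{lemma}\label{lem:second}
Let $F\in C^2(\R^n)$ satisfy $|\partial_i\partial_jF|\le A_{ij}$ everywhere, for a constant matrix $A$. If $\E F(g)=0$ and $\E\nabla F(g)=0$, then for $p\ge2$,
\[
\|F(g)\|_{L^p}\lesssim\sqrt p\,\|A\|_{\rm HS}+p\,\|A\|_{\rm op}.
\]
\end{lemma}
\begin{proof}
The Maurey--Pisier inequality \cite{Pis} states that $\|h(g)-\E h(g)\|_{L^p}\lesssim\sqrt p\,\|\,|\nabla h(g)|\,\|_{L^p}$. Apply it to $F$, and then to $|\nabla F|$, which is $\|A\|_{\rm op}$-Lipschitz. Finally, the Gaussian Poincar\'e inequality for each $\partial_iF$ gives $\E|\nabla F(g)|^2\le\|A\|_{\rm HS}^2$.
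\end{proof}

\begin{lemma}\label{lem:width}
Under the assumptions of this subsection, with $\rho=\sqrt\ell/\lambda$,
\[
\E\sup_{f\in\K_\rho}\Big|\sum_{i=1}^ng_if(x_i)\Big|\lesssim\sqrt{\ell^dQ}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: smoothing.} Fix $\psi\in C^\infty(\R)$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$, and set $\tilde\psi=-\frac{d}{ds}(s\frac d{ds})^{d-1}\psi$. For $u\ge0$ define
\[
k_0(u)=\psi(\lambda\pi(u)),\qquad k_1(u)=\tilde\psi(\lambda\pi(u)),
\]
and let both kernels vanish elsewhere. They are bounded by $C1_H$, and are $C\lambda$-Lipschitz on $Y$. On the positive orthant $\partial_1\cdots\partial_d(1-k_0)=\lambda k_1$, and $1-k_0$ vanishes on its boundary. Thus
\[
1=k_0(u)+\lambda\int_{[0,u]}k_1\qquad(u\ge0).
\]
For a finite signed measure $\mu$ on $Y$ and $z\in Y$, Fubini's theorem now gives $\mu([0,z])=(k_0*\mu)(z)+\lambda\int_{[0,z]}k_1*\mu$. Consequently
\begin{equation}\label{eq:smooth}
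\Big|\int f\,d\mu-\lambda\int_Yf\,(k_1*\mu)\Big|\le\|k_0*\mu\|_\infty\qquad(f\in\K),
\end{equation}
where $\|\cdot\|_\infty$ is the supremum over all of $Y$.

\emph{Step 2: a bounded substitute for the smoothed noise.} Let $\nu=\sum_ig_i\delta_{x_i}$ and $Z=k_1*\nu$. By Lemma \ref{lem:count}, the variances of $Z(x)$ and $(k_0*\nu)(x)$ are at most $m:=C\ell^{d-1}Q$ for all $x\in Y$. On $Y$, define
\[
\alpha(x)=\E\cos\frac{Z(x)}{\sqrt m},\qquad
\varphi(x)=\frac{\sqrt m}{\alpha(x)}\sin\frac{Z(x)}{\sqrt m},\qquad
w=\lambda(Z-\varphi).
\]
We have $\alpha=\exp(-\operatorname{Var}Z/(2m))\ge1/2$, so $|\varphi|\le2\sqrt m$. Apply \eqref{eq:smooth} to $\nu$, write $\lambda Z=\lambda\varphi+w$, and apply \eqref{eq:smooth} again to the measure $w\,dx$ on $Y$. Since $\lambda\rho=\sqrt\ell$,
\begin{equation}\label{eq:split}
\sup_{f\in\K_\rho}\Big|\int f\,d\nu\Big|
\le\sqrt\ell\,\big(2\sqrt m+\|k_1*w\|_\infty\big)+\|k_0*w\|_\infty+\|k_0*\nu\|_\infty .
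\end{equation}

\emph{Step 3: pointwise moments.} Fix $z\in Y$ and $k\in\{k_0,k_1\}$, and regard $F=(k*w)(z)$ as a function of $g$. It is odd, so $\E F=0$. Moreover,
\[
\partial_iF=\lambda\int_Yk(z-x)\,k_1(x-x_i)\Big(1-\frac{\cos(Z(x)/\sqrt m)}{\alpha(x)}\Big)dx
\]
has mean zero, by the definition of $\alpha$. Differentiating again gives $|\partial_i\partial_jF|\lesssim A_{ij}/\sqrt m$, with $A$ as in Lemma \ref{lem:overlap}. Take $p=2\ell$. By Lemmas \ref{lem:overlap} and \ref{lem:second}, and because $d\ge2$,
\begin{equation}\label{eq:mom}
\|(k*w)(z)\|_{L^p}\lesssim\frac{\ell^{d/2}Q+\ell Q}{\sqrt m}\lesssim\sqrt m .
\end{equation}
Also $\|(k_0*\nu)(z)\|_{L^p}\lesssim\sqrt{\ell m}$, since this variable is Gaussian.

\emph{Step 4: suprema.} Partition $Y$ into cells with sides at most $\eta=1/(\lambda^2n)$, on each of which the set $\{i:x_i\le z\}$ is constant. At most $(n+1)^d\lceil\lambda^2n\rceil^d\le e^{C\ell}$ cells are needed. For $z,z'$ in one cell and $k\in\{k_0,k_1\}$,
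\[
|k_0(z-x_i)-k_0(z'-x_i)|\lesssim\lambda\eta,\qquad
\int_Y|k(z-x)-k(z'-x)|\,dx\lesssim\lambda\eta .
\]
The second bound uses that $[0,z]$ and $[0,z']$ differ by a set of volume at most $d\eta$. Since $|w|\le3\lambda|Z|\lesssim\lambda\sum_i|g_i|$, each of the three convolutions in \eqref{eq:split} oscillates by at most $Cn^{-1}\sum_i|g_i|$ on every cell. This quantity has mean $O(1)$.

The expected maximum of $e^{C\ell}$ random variables is at most $e^{C\ell/p}=O(1)$ times their largest $L^p$ norm. Choosing one point per cell, we get from Step 3 that
\[
\E\|k_0*w\|_\infty+\E\|k_1*w\|_\infty\lesssim\sqrt m,\qquad
\E\|k_0*\nu\|_\infty\lesssim\sqrt{\ell m}.
\]
So the expectation of \eqref{eq:split} is $\lesssim\sqrt{\ell m}\lesssim\sqrt{\ell^dQ}$.
\end{proof}

\subsection{Estimates on the generalization error}
We transfer Lemma \ref{lem:width} to the signs of Lemma \ref{lem:halve} by Talagrand's comparison theorem \cite[Section 8.6]{Ver}. It states that if a random vector $\chi$ satisfies $\|\langle\chi,w\rangle\|_{\psi_2}\lesssim|w|$ for all $w$, and $T$ is a bounded set containing $0$, then with probability at least $1-2e^{-u^2}$,
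\begin{equation}\label{eq:comp}
\sup_{w\in T}|\langle\chi,w\rangle|\lesssim\E\sup_{w\in T}\langle g,w\rangle+u\sup_{w\in T}|w| .
\end{equation}
We also use the following fact about nonnegative numbers $a,u_0,\dots,u_J$:
\begin{equation}\label{eq:rec}
u_{j-1}\le\tfrac12u_j+C(\sqrt{au_j}+a)\ \text{ for all $j$}
\quad\Longrightarrow\quad u_j\lesssim2^{j-J}u_J+a .
\end{equation}
Indeed, the hypothesis gives $\sqrt{u_{j-1}}\le\sqrt{u_j/2}+C'\sqrt a$, which can be iterated.

\begin{lemma}\label{lem:block}
Let $y_1,\dots,y_M$ be the random block of order $\ell$, and let $\gamma=\ell^{d-1/2}$. With probability at least $1/4$, for all $1\le k\le M$ and all $f\in\K$,
\begin{align}
kD_k^*&\lesssim\ell^d,\label{eq:b1}\\
\Big|\sum_{n\le k}|f(y_n)|-k\|f\|_1\Big|&\lesssim\sqrt{\gamma k\|f\|_1}+\gamma.\label{eq:b2}
\end{align}
\end{lemma}
\begin{proof}
Write $G=G_M$. For a node $X$ with signs $\chi$, put $\Delta_X(h)=\sum_{x\in X}\chi_xh(x)$. Let $X_j$ be the node of size $2^j$ that contains the $k$-th leaf. The Haar expansion of the indicator of $\{1,\dots,k\}$ gives
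\begin{equation}\label{eq:haar}
\sum_{n\le k}h(y_n)=\frac{k}{M^d}\sum_{x\in G}h(x)+\sum_{j=1}^{d\ell}c_j\Delta_{X_j}(h).
\end{equation}
The $c_j$ are deterministic, $0\le c_j\le\min\{1,k2^{-j}\}$, and $c_j=0$ if $2^j$ divides $k$. Rounding the argument up to $G$ changes each $1_{[0,z]}$, and hence each $f\in\K$, by at most $d/M$ in $L^1$. Therefore
\begin{equation}\label{eq:grid}
\Big|M^{-d}\sum_{x\in G}|f(x)|-\|f\|_1\Big|\le d/M\qquad(f\in\K).
\end{equation}

\emph{Step 1: discrepancy.} Take $h=1_{[0,z]}$. Conditionally on the splittings of the larger nodes, $\Delta_{X_j}(h)$ is symmetric, with $\psi_2$ norm $\lesssim\ell^{d-1}$. The last sum in \eqref{eq:haar} thus has moment generating function at most $\exp(Cs^2\ell^{2d-1})$ at each $s\in\R$. It exceeds $C_1\ell^d$ in absolute value with probability at most $2\exp(-cC_1^2\ell)$. Only the $M^{d+1}$ pairs $(k,z)$ with $z\in G$ need to be considered. For large $C_1$, a union bound and \eqref{eq:grid} give \eqref{eq:b1} outside an event of probability $1/4$.

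\emph{Step 2: points in small boxes.} There are at most $2M^d$ nodes, and boxes have at most $M^{2d}$ nonempty intersections with $G$. By the first bound in \eqref{eq:halve}, outside an event of probability $1/4$,
\[
|\Delta_X(1_R)|\lesssim\sqrt{\ell\,\#(X\cap R)}
\]
for all boxes $R$ and all nodes $X$ that are split. Also $\#(G\cap R)\le M^d(\operatorname{vol}R+C/M)$. Applying \eqref{eq:rec} along each branch, we get for every node $X$
\begin{equation}\label{eq:boxes}
\#(X\cap R)\le C_2\big(|X|(\operatorname{vol}R+1/M)+\ell\big)\qquad\text{for all boxes }R.
\end{equation}

\emph{Step 3: the error of one splitting.} Let $\rho\in[\gamma/M,1]$ be a power of two, and put $\lambda=\sqrt\ell/\rho\in[1,M]$. Whether a node $X$ satisfies \eqref{eq:boxes} is decided before its signs are drawn. If it does, Lemma \ref{lem:width} applies to it with $Q\lesssim|X|\rho/\sqrt\ell+\ell$.

Let $T=\{(|f(x)|)_{x\in X}:f\in\K_\rho\}$. The absolute value is a contraction, so the Sudakov--Fernique inequality yields
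\[
\E\sup_{w\in T}\langle g,w\rangle\lesssim\sqrt{\ell^dQ}
\lesssim\sqrt{\gamma|X|\rho}+\ell^{(d+1)/2}\le\sqrt{\gamma|X|\rho}+\gamma .
\]
Define
\[
U(X)=\max\Big\{|X|\rho,\ \sup_{f\in\K_\rho}\sum_{x\in X}|f(x)|\Big\}.
\]
As $|f|\le1$ on $\K$, we have $|w|^2\le U(X)$ on $T$. Apply \eqref{eq:comp} conditionally on $X$, with $u=C\sqrt\ell$, and take a union bound over the nodes and the at most $\ell+1$ values of $\rho$. Outside a further event of probability $1/4$,
\[
\sup_{f\in\K_\rho}|\Delta_X(|f|)|\lesssim\sqrt{\gamma U(X)}+\gamma
\]
for all such $X$ and $\rho$. From now on we exclude the three bad events.

Each half $X'$ of $X$ satisfies $U(X')\le U(X)/2+C(\sqrt{\gamma U(X)}+\gamma)$, and $U(G)\lesssim M^d\rho$ by \eqref{eq:grid}. Hence \eqref{eq:rec} gives
\begin{equation}\label{eq:node}
U(X)\lesssim|X|\rho+\gamma,\qquad
\sup_{f\in\K_\rho}|\Delta_X(|f|)|\lesssim\sqrt{\gamma|X|\rho}+\gamma .
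\end{equation}

\emph{Step 4: initial segments.} If $k\le\gamma$, then \eqref{eq:b2} is trivial. Otherwise, let $\rho$ be the least power of two with $\rho\ge\max\{\|f\|_1,\gamma/k\}$. Then $\rho\in[\gamma/M,1]$. Let $j_0\ge0$ be the largest integer with $2^{j_0}\rho\le\gamma$, and let $k'$ be the largest multiple of $2^{j_0}$ not exceeding $k$.

The points $y_n$ with $k'<n\le k$ lie in one node of size $2^{j_0}$. By \eqref{eq:node}, the sum of $|f|$ over them is $O(\gamma)$. Also $(k-k')\|f\|_1\le\gamma$. In \eqref{eq:haar} for $k'$, only levels $j>j_0$ occur, and for these $\gamma\le\sqrt{\gamma2^j\rho}$. By \eqref{eq:grid} and \eqref{eq:node},
\[
\Big|\sum_{n\le k'}|f(y_n)|-k'\|f\|_1\Big|
\lesssim1+\sum_{j>j_0}\min\{1,k2^{-j}\}\sqrt{\gamma2^j\rho}
\lesssim1+\sqrt{\gamma k\rho}.
\]
Since $k\rho\le2(k\|f\|_1+\gamma)$, this proves \eqref{eq:b2}.
\end{proof}

We can now prove the main result.

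\begin{theorem}\label{thm:main}
Let $d\ge2$. The sequence of algorithm \ref{alg:DL} has low discrepancy. For every $N\ge2$ and all $\map,\map^*$ with $V=V_{HK}(\map-\map^*)<\infty$, the errors \eqref{eq:errors} satisfy
\begin{equation}\label{eq:main}
|\er_G-\er_T|\le C_d\left(\sqrt{\er_T\,\frac{V(\log N)^{d-1/2}}{N}}+\frac{V(\log N)^{d-1/2}}{N}\right).
\end{equation}
In particular, \eqref{eq:intro} holds for all $0<\eps\le1$.
\end{theorem}
\begin{proof}
The first $N$ terms consist of complete blocks and an initial segment of one more block. A block of order $\ell>1$ is preceded by one of length $2^{\ell/2}$. The orders involved are therefore distinct powers of two, none exceeding $2\log_2N$. Summing \eqref{eq:b1} and \eqref{eq:b2} over them gives $D_N^*\lesssim(\log N)^d/N$ and
\begin{equation}\label{eq:K}
\Big|\frac1N\sum_{n\le N}|f(y_n)|-\|f\|_1\Big|\lesssim\sqrt{\|f\|_1r_N}+r_N\qquad(f\in\K).
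\end{equation}

Now let $f=\pm(\map-\map^*)$, with the sign chosen so that $f(\one)\ge0$. If $V=0$, then $f$ is constant and there is nothing to prove. If $f(\one)>V$, then $f\ge f(\one)-V>0$ by Lemma \ref{lem:rep}. Subtracting the constant $f(\one)-V$ preserves $V$ and lowers $\er_G$ and $\er_T$ by the same amount. So we may assume $f(\one)\le V$.

By Lemma \ref{lem:rep}, \eqref{eq:K} then holds for $f/(2V)$, that is,
\[
|\er_G-\er_T|\lesssim\sqrt{\er_GVr_N}+Vr_N .
\]
Young's inequality gives $\er_G\lesssim\er_T+Vr_N$. Substituting this under the square root proves \eqref{eq:main}. A second use of Young's inequality gives \eqref{eq:intro}.
\end{proof}

\begin{remark}
For every $\delta>0$, \eqref{eq:main} implies
\[
\er_G\le\er_T+C_dV\Big(1+\frac{\er_T}{\delta}\Big)\frac{(\log N)^{d-1/2}}N+\delta,
\]
which contains \eqref{eq:MR} for our sequence. It also implies $\er_G\lesssim Vr_N$ as soon as training achieves $\er_T\lesssim Vr_N$. If both errors are weighted by a density $\bar\mu$, as in \cite{MR}, the theorem applies with $V=V_{HK}(\bar\mu(\map-\map^*))$.
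\end{remark}

\section{Lower bounds}\label{sec:4}
In this section $\map^*=0$ is the network whose parameters all vanish. Our examples of $\map$ are built from univariate step functions. Each jump can be replaced by a smooth monotone transition on a short adjacent interval, chosen so that the values on $\train$ are unchanged. This preserves the stated bounds on $V$ and changes $\er_G$ arbitrarily little. Thus all examples can be taken in $C^\infty(Y)$.

\subsection{Optimality of the remainder}
Let $B$ be the Brownian sheet on $Y$. The small ball theorem states that, for $d\ge2$ and all sufficiently small $\eta>0$,
\begin{equation}\label{eq:ball}
c\,\eta^{-2}\log^{2d-1}(1/\eta)\le-\log\Prob(\|B\|_\infty\le\eta)\le C\,\eta^{-2}\log^{2d-1}(1/\eta).
\end{equation}
For the right-hand inequality see \cite{DKLL}. The left-hand one is due to Talagrand \cite{Tal} for $d=2$. For $d\ge3$ it is proved in the recent preprints \cite[Theorem 1.1]{BNU} and \cite[Corollary 1.4]{Wen}; the latter credits an earlier proof to Neumayer and Ullrich. We use \eqref{eq:ball} only in this subsection.

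\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $N\ge2$. For any $y_1,\dots,y_N\in Y$ there is $\map\in C^\infty(Y)$ with
\[
V\le1,\qquad\er_T=0,\qquad\er_G\ge c_d\frac{(\log N)^{d-1/2}}N .
\]
\end{theorem}
\begin{proof}
By adding points, we may assume that $N$ is large. Let $\tau>0$ be a small constant, to be chosen depending only on $d$, and put
\[
\ell=\log_2N,\qquad\gamma=\ell^{d-1/2},\qquad\rho=\tau\gamma/N,\qquad\eta=\gamma/\sqrt N .
\]
Suppose that every $f\in\K$ vanishing at all $y_n$ belongs to $\K_\rho$. We derive a contradiction. This suffices, since $V_{HK}\le1$ on $\K$.

Let $G=\{1/N,\dots,1\}^d$. For $z\in G$ we have $B(z)=N^{-d/2}\sum_{x\in G,\,x\le z}g_x$, with independent standard Gaussians $g_x$. Let $W\subset\R^G$ be the span of the $N$ vectors $(1_{\{y_n\le z\}})_{z\in G}$. A vector $(c_z)$ is orthogonal to $W$ exactly when $\sum_zc_z1_{[0,z]}$ vanishes at all $y_n$. By duality and our supposition,
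\[
\operatorname{dist}_\infty(B|_G,W)=\sup_{c\perp W,\ \sum|c_z|\le1}\ \sum_zc_zB(z)
\le N^{-d/2}\sup_{f\in\K_\rho}\sum_{x\in G}g_xf(x).
\]
For large $N$ we have $1\le\lambda:=\sqrt\ell/\rho\le N$, and $G$ satisfies \eqref{eq:Q} with $Q\lesssim N^d/\lambda$. Lemma \ref{lem:width} gives
\[
\E\operatorname{dist}_\infty(B|_G,W)\lesssim\sqrt{\gamma\rho}=\sqrt\tau\,\eta .
\]

Let $\lceil y\rceil$ be the least point of $G$ above $y$, and consider the continuous seminorm
\[
q(b)=\operatorname{dist}_\infty(b|_G,W)+\sup_{y\in Y}|b(y)-b(\lceil y\rceil)|,\qquad b\in C(Y).
\]
Since $\E|B(y)-B(y')|^2\le\sum_l|y_l-y'_l|$, Dudley's entropy bound shows that the second term of $q(B)$ has mean $\lesssim\sqrt{\ell/N}=o(\eta)$. Hence $\E q(B)\le C_3\sqrt\tau\,\eta$ for large $N$. Put $\kappa=2C_3\sqrt\tau$, and take $\tau$ so small that $\kappa\le1$. By Markov's inequality, $\Prob(q(B)\le\kappa\eta)\ge1/2$.

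Let $\Omega=\{b\in C(Y):\|b\|_\infty\le\eta,\ q(b)\le\kappa\eta\}$. The Gaussian correlation inequality \cite{Roy} says that closed symmetric convex sets are nonnegatively correlated under a centered Gaussian law. Together with \eqref{eq:ball}, it gives
\begin{equation}\label{eq:Omega}
\Prob(B\in\Omega)\ge\tfrac12\,\Prob(\|B\|_\infty\le\eta)\ge e^{-CN}.
\end{equation}

On the other hand, each $b\in\Omega$ is uniformly within $\kappa\eta$ of $u(\lceil\cdot\rceil)$ for some $u\in W$ with $\|u\|_\infty\le2\eta$. As $\dim W\le N$, this ball in $W$ has a $\kappa\eta$-net of size at most $(5/\kappa)^N$. Thus $\Omega$ is covered by that many balls of radius $4\kappa\eta$ in $C(Y)$. By Anderson's inequality, no such ball has larger probability than the centered one. Using \eqref{eq:ball} again,
\[
\Prob(B\in\Omega)\le(5/\kappa)^N\exp(-cN/\kappa^2).
\]
The constants here and in \eqref{eq:Omega} do not depend on $\kappa$. We obtain $c/\kappa^2\le C+\log(5/\kappa)$, which fails when $\tau$ is small enough.
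\end{proof}

The covering step above is of the kind used by Kuelbs and Li \cite{KL} to relate small balls to entropy. Our two theorems together give the optimal accuracy of any surrogate, whether or not it is a neural network.

\begin{corollary}
Let $d\ge2$ and $N\ge2$. Among all deterministic algorithms that use $N$ function values, possibly adaptively and nonlinearly, the least worst-case $L^1$ error on $\{f:V_{HK}(f)\le1\}$ lies between $c_dr_N$ and $C_dr_N$.
\end{corollary}
\begin{proof}
For the upper bound, sample on our sequence, return any member of the class that matches the data, and apply \eqref{eq:main} with $V\le2$ and $\er_T=0$. For the lower bound, apply Theorem \ref{thm:lower} to the points queried when all answers are zero. The algorithm cannot distinguish $\map$ from $-\map$.
\end{proof}

\subsection{Dependence on the training error}
The next result shows that, on any training set, the term $\eps\er_T$ in \eqref{eq:intro} cannot be dropped, and that $\eps^{-1}$ cannot be replaced by $\eps^{-a}$ with $a<1$. The proof is the classical sign-switching argument behind Littlewood's mixed-norm inequality.

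\begin{proposition}\label{prop:eps}
For any $N$ training points and $N^{-1/4}\le\eps\le1/12$, there is a nonconstant $\map\in C^\infty(Y)$ with $\er_G\ge(1+\eps)\er_T+cV/(\eps N)$.
\end{proposition}
\begin{proof}
Let $b=\lfloor(12\eps)^{-2}\rfloor$, so that $1\le b\le\sqrt N$, and let $a=\lceil2N/b\rceil$. Divide the first two axes into $a$ and $b$ equal intervals. Let $T_{ij}$ be the volume of cell $(i,j)$ minus the fraction of training points in it, so that $\sum T_{ij}=0$. If row $i$ has $m_i$ empty cells, then $m_i\le b$ and $\sum_im_i\ge ab/2$.

For signs $u_i,v_j$, let $\map=u_i+v_j$ on cell $(i,j)$. Then $|\map|=1+u_iv_j$ there, so $\er_G-\er_T=\sum u_iv_jT_{ij}$. Choose $v$ uniformly at random and then $u$ optimally. By Khintchine's inequality, some choice gives
\[
\er_G-\er_T\ge\frac1{\sqrt2}\sum_i\Big(\sum_jT_{ij}^2\Big)^{1/2}
\ge\sum_i\frac{\sqrt{m_i}}{\sqrt2\,ab}\ge\frac1{3\sqrt b}\ge4\eps .
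\]
Since $\er_T\le2$, we get $\er_G-(1+\eps)\er_T\ge2\eps$. Finally, $V\le2(a+b)\lesssim N/b\lesssim\eps^2N$.
\end{proof}

\subsection{Sobol points}
The first $2^m$ Sobol points form a digital net in base two. This means that their coordinates have finite binary expansions, and each digit is an $\mathbb F_2$-linear function of an index in $\mathbb F_2^m$. A standard aliasing argument shows that Theorem \ref{thm:main} cannot hold for them.

\begin{proposition}\label{prop:sobol}
For every digital net in base two with $N=2^m$ points in dimension $d\ge2$, there is a nonzero $\map\in C^\infty(Y)$ with $\er_T=0$ and $\er_G\ge V/(9\sqrt N)$.
\end{proposition}
\begin{proof}
Let $k=\lfloor m/2\rfloor+1$. The first $k$ digits of the first two coordinates $y^{(1)},y^{(2)}$ are $2k>m$ linear forms on $\mathbb F_2^m$, so they satisfy a nontrivial relation. Hence there are Walsh functions $w_1,w_2$ of the first $k$ digits, not both constant, such that $\map(y)=w_1(y^{(1)})-w_2(y^{(2)})$ vanishes on the net. We have $|\map|=1-w_1w_2$, so $\er_G=1$, while $V\le2^{k+2}\le8\sqrt N$. Smoothing completes the proof.
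\end{proof}

\section{Conclusion}
For residuals of bounded Hardy--Krause variation, a suitable low-discrepancy sequence bounds the generalization error by $(1+\eps)$ times the training error, plus a remainder of order $V(\log N)^{d-1/2}/(\eps N)$. For fixed $\eps$ no training set does better, including the power of the logarithm. The sequence has to be chosen for this purpose, since Sobol points fall short by nearly a factor $\sqrt N$ in the worst case.

The analysis has three limitations. The sequence comes from a probabilistic construction, and we give no explicit formula for it. As in \cite{MR}, the training error and the variation of the trained network are not estimated a priori. Finally, ReLU networks can have infinite Hardy--Krause variation, and the bound says nothing in that case.

\begin{thebibliography}{99}
\small
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 2015.
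\bibitem{AD} C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167, 2015.
\bibitem{BJ} N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy--Krause. arXiv:2408.06475, 2024.
\bibitem{Beck} J. Beck. Balanced two-colorings of finite sets in the square I. \emph{Combinatorica} 1, 1981.
\bibitem{BNU} D. Bilyk, S. Neumayer and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.
\bibitem{BCM} H. Br\"onnimann, B. Chazelle and J. Matou\v sek. Product range spaces, sensitive sampling, and derandomization. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{DKU} M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63, 2023.
\bibitem{Dung} D. D\~ung. Optimal sampling recovery of functions with mixed smoothness. arXiv:2612.06814, 2026.
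\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{DKLL} T. Dunker, T. K\"uhn, M. Lifshits and W. Linde. Metric entropy of integration operators and small ball probabilities for the Brownian sheet. \emph{J. Approx. Theory} 101, 1999.
\bibitem{Hal} G. Hal\'asz. On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, vol.~2. Academic Press, 1981.
\bibitem{HS} S. Har-Peled and M. Sharir. Relative $(p,\eps)$-approximations in geometry. \emph{Discrete Comput. Geom.} 45, 2011.
\bibitem{KNU} B. K\"a\ss emodel, S. Neumayer and T. Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.
\bibitem{KKNS} A. Keller, F. Y. Kuo, D. Nuyens and I. H. Sloan. Regularity and tailored regularization of deep neural networks, with application to parametric PDEs in uncertainty quantification. Preprint, 2025.
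\bibitem{KL} J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116, 1993.
\bibitem{KRR} J. Kulkarni, V. Reis and T. Rothvoss. Optimal online discrepancy minimization. \emph{Proc. STOC}, 2024. arXiv:2308.01406.
\bibitem{Lei} Y. Lei. Tusn\'ady's problem and online two-sample thinning. arXiv:2611.08455, 2026.
\bibitem{LMRS} M. Longo, S. Mishra, T. K. Rusch and Ch. Schwab. Higher-order quasi-Monte Carlo training of deep neural networks. \emph{SIAM J. Sci. Comput.} 43, 2021.
\bibitem{MR} S. Mishra and T. K. Rusch. Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences. arXiv:2005.12564, 2020.
\bibitem{Nik} A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika} 63, 2017.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206. Springer, 1986.
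\bibitem{Roy} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 2014.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{Tal} M. Talagrand. The small ball problem for the Brownian sheet. \emph{Ann. Probab.} 22, 1994.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wen} N. Wengiel. Resolving Tusn\'ady's problem. arXiv:2611.06998, 2026.
\end{thebibliography}
\end{document}
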